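# StaySafe: Safe Set Expansion without Exploration or a Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning methods start from a safe seed policy and spend its unused cost budget on exploration. We ask what can be learned when the seed is deterministic and has no budget to spare. The learner may then be forced to repeat the seed, so that all its data lie on a null set of the state-action space. For dynamics in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel, we show that the answer depends on the seed's architecture. With a ReLU network, or a network with a single tanh layer, safe learning is impossible in general. With two or more tanh layers and at most as many actions as state variables, almost every seed identifies the entire dynamics, and the pessimistic safe set grows to contain every strictly safe policy. For two tanh layers, when the state dimension and hidden width are at least twice the action dimension, the optimal number of episodes for safely finding a globally $\epsilon$-optimal policy is $\exp(\log^{2+o(1)}(1/\epsilon))$.

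## 1 Introduction

An agent that must satisfy a cost constraint in every episode needs some policy that it knows to be safe. ActSafe (As et al., 2025) assumes only a nonempty set $\mathcal S_0$ of such policies. It enlarges this set by visiting uncertain regions, and it competes with the policies in a reachable set $\mathcal R^\epsilon_H(\mathcal S_0)$.

This assumption allows $\mathcal S_0$ to be one deterministic policy whose cost equals the budget. The case arises whenever the requirement is to be no riskier than the controller already in service. The reachable set is then the seed alone, for every $H$. No better result seems possible: any deviation might violate the constraint, and without deviating we see only one action at each state.

However, As et al. also define a second safe set, $\widehat{\mathcal S}_n$, consisting of the policies that are safe under every plausible model. They introduce it for computational reasons. We ask: *how large does $\widehat{\mathcal S}_n$ become if the agent only ever runs the seed?*

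**Contributions**

- We prove that for almost every tanh network with at least two tanh layers, subject to mild dimension conditions, $\widehat{\mathcal S}_n$ contains all policies with margin $\epsilon$ after quasi-polynomially many episodes. This gives safety and global near-optimality over an arbitrary policy class, with no margin, randomization or reachability condition.
- For two-layer seeds we prove a matching lower bound against all safe learners. The exponent $2$ in $\exp(\log^{2+o(1)}(1/\epsilon))$ does not grow with the dimension or width.
- We show that no number of episodes suffices for piecewise affine seeds, their tanh-squashed versions, or seeds with a single tanh layer.

## 2 Related Works

**Provably safe exploration.** Existing guarantees rely on room to explore. Huang et al. (2023) assume a baseline with a positive margin in tabular and low-rank models. For RKHS dynamics, Vignola et al. (2026) assume a positive margin under all initially plausible models, and Wendl et al. (2026) assume a randomized prior policy that is safe under all of them. In tabular problems, Zuo and Stradi (2026) prove a regret lower bound with a term inversely proportional to the initial margin. We know of no earlier global guarantee for RKHS dynamics from a deterministic seed with zero margin.

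**Closed-loop identification.** Nonlinear or time-varying feedback can identify a linear plant without external excitation (Gustavsson et al., 1977). For finitely many analytic features, random inputs suffice (Musavi et al., 2024). Our model class is infinite-dimensional and the input has no added noise. Nonlinearity of the feedback is then not enough.

**Analytic continuation.** Fefferman (1994) used the complex singularities of a tanh network to recover its weights; see also Vlačić and Bölcskei (2019). We borrow the idea of working near these singularities, but use them to recover a different function, with rates. Batenkov et al. (2019) quantify the extrapolation of entire functions from an interval. Coman and Poletsky (2003) bound polynomials by their values on the curve $a=e^s$. Such polynomial bounds do not extend to our RKHS, which contains a nonzero function vanishing on that curve. Our proofs also adapt Beurling's (1989) sampling argument and use Hörmander's $L^2$ method with a singular weight, as in Bombieri (1970).

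## 3 Problem Setting

States lie in $\mathbb R^p$ and actions in a compact set $\mathcal A\supseteq[-1,1]^q$. Episodes have length $T\ge2$, start at a fixed $s_0$, and follow
$$s_{t+1}=f^*(s_t,a_t)+w_t .$$
The reward $r$ and cost $c$ take values in $[0,1]$. Their expected sums under a policy $\boldsymbol\pi$ and dynamics $f$ are $J_r(\boldsymbol\pi,f)$ and $J_c(\boldsymbol\pi,f)$. A policy is *safe* if $J_c(\boldsymbol\pi,f^*)\le d$. The class $\Pi$ is any set of measurable policies, possibly randomized and history-dependent. Only $f^*$ is unknown.

**Task.** Given a safe seed $\boldsymbol\pi_0\in\Pi$, let
$$\Pi_\epsilon=\{\boldsymbol\pi_0\}\cup\{\boldsymbol\pi\in\Pi: J_c(\boldsymbol\pi,f^*)\le d-\epsilon\}.$$
This set contains $\mathcal R_H^\epsilon(\{\boldsymbol\pi_0\})$ for every $H$. A learner *succeeds* if every policy it runs is safe and it returns a safe $\tilde{\boldsymbol\pi}$ with
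$$J_r(\tilde{\boldsymbol\pi},f^*)\ge\sup_{\boldsymbol\pi\in\Pi_\epsilon}J_r(\boldsymbol\pi,f^*)-\epsilon .$$
For a fixed seed, let $N(\epsilon)$ be the least number of episodes with which some learner succeeds with probability at least $0.9$ on every instance $(f^*,r,c,d,\Pi)$ satisfying the assumptions below. We write $\lambda=\log(1/\epsilon)$.

## 4 StaySafe: Learning from the Seed Alone

### 4.1 Assumptions

**Assumption 4.1 (Noise).** The $w_t$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$.

**Assumption 4.2 (Safe seed).** The seed is a map $\boldsymbol\pi_0:\mathbb R^p\to\mathcal A$ with $J_c(\boldsymbol\pi_0,f^*)\le d$. Equality is allowed.

**Assumption 4.3 (Dynamics).** Each coordinate of $f^*$ has norm at most $B$ in the RKHS $\mathcal H_k$ of $k(z,z')=e^{-|z-z'|^2/2}$ on $\mathbb R^{p+q}$.

Let $\mu_n$ and $\sigma_n$ be the Gaussian process posterior mean and standard deviation after $n$ episodes, and let $\mathbf K_n$ be the kernel matrix of the data. Put
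$$\beta_n=B+\sqrt{\log\det(I+\sigma^{-2}\mathbf K_n)+2\log(3p/\delta)},$$
$$\mathcal Q_n=\{f\text{ measurable}:\ |f_j-\mu_{n,j}|\le\beta_n\sigma_n\text{ for all }j\}.$$

**Lemma 4.4 (Calibration; Abbasi-Yadkori, 2012).** With probability at least $1-\delta/3$, we have $f^*\in\mathcal Q_n$ for all $n$.

### 4.2 StaySafe: Algorithmic Framework

The algorithm uses the pessimistic safe set of As et al.,
$$\widehat{\mathcal S}_n=\Big\{\boldsymbol\pi\in\Pi:\sup_{f\in\mathcal Q_n}J_c(\boldsymbol\pi,f)\le d\Big\}.$$

> **Algorithm 1: StaySafe**
> 1. Run $\boldsymbol\pi_0$ for $n$ episodes and form $\mathcal Q_n$.
> 2. Return a policy in $\widehat{\mathcal S}_n\cup\{\boldsymbol\pi_0\}$ that maximizes $\inf_{f\in\mathcal Q_n}J_r(\cdot,f)$ to within $\epsilon/2$.

**Definition 4.5.** Let $h(s)=V\tanh(Ws+b)+b'$ have $m$ hidden units. A *two-layer seed* is $\boldsymbol\pi_0=\tanh\circ\,h$. A *deep seed* is $\boldsymbol\pi_0=\Psi\circ h$, where $\Psi$ is $\tanh$ followed by zero or more fully connected tanh layers and, optionally, an affine output layer. "Almost every" refers to Lebesgue measure on all weights and biases.

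Constants below may depend on $\boldsymbol\pi_0,s_0,\mathcal A,T,B,\sigma,\delta$. They do not depend on $f^*,r,c,d,\Pi$.

**Theorem 4.6.** *Let Assumptions 4.1–4.3 hold and let $p,m\ge2q$. For almost every two-layer seed there is a constant $C$ such that, for all sufficiently small $\epsilon$:*

*(a) If $\log n\ge\lambda^2(\log\lambda)^C$, then with probability at least $1-\delta$,*
$$\{\boldsymbol\pi\in\Pi:J_c(\boldsymbol\pi,f^*)\le d-\epsilon\}\subseteq\widehat{\mathcal S}_n\subseteq\{\boldsymbol\pi\in\Pi:J_c(\boldsymbol\pi,f^*)\le d\},$$
*and StaySafe succeeds.*

*(b) Conversely, $\log N(\epsilon)\ge\lambda^2(\log\lambda)^{-C}$. This part holds for every two-layer seed and all $p,q,m$.*

*In particular, $N(\epsilon)=\exp(\log^{2+o(1)}(1/\epsilon))$.*

The condition $p\ge2q$ holds for a mechanical system whose state lists positions and velocities and which has at most one input per degree of freedom.

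**Interpretation of Theorem 4.6.** With zero margin and a calibrated model, the idealized set $\mathcal S_n$ of ActSafe only admits policies that agree almost surely with the seed. Part (a) shows that $\widehat{\mathcal S}_n$ can meanwhile grow to include every strictly safe policy. Hence the inclusion $\widehat{\mathcal S}_n\subseteq\mathcal S_n$ stated by As et al. does not hold in general. The safety of $\widehat{\mathcal S}_n$ is unaffected, since it follows from calibration.

### 4.3 Which Seeds Suffice?

**Theorem 4.7.** *Let Assumptions 4.1–4.3 hold.*

*(a) Suppose $p$ and all layer widths are at least $q$. For almost every deep seed, the conclusion of Theorem 4.6(a) holds when $\epsilon$ is small and $\log n\ge\lambda^3(\log\lambda)^C$.*

*(b) Suppose the seed is piecewise affine with finitely many pieces, or is $\tanh$ of such a map, or equals $h$. Then $N(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*

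Part (b) covers clipped linear feedback and ReLU networks of any depth, with clipped or squashed outputs.

Both positive results follow from a unique continuation estimate.

**Proposition 4.8.** *Let $\alpha=2$ in the setting of Theorem 4.6(a) and $\alpha=3$ in that of Theorem 4.7(a). For almost every seed and all large $R$, the following holds. If $F$ is entire on $\mathbb C^{p+q}$, $|F(z)|\le e^{|z|^2/2}$, and*
$$|F(s,\boldsymbol\pi_0(s))|\le\exp(-R^{2\alpha}\log^{14}R)\quad\text{for }s\in[0,1]^p,$$
*then $|F(z)|\le e^{-R^2}$ for $|z|\le R$.*

The mechanism is as follows. A second tanh layer turns each complex pole of the first layer into an essential singularity. Near it, the seed takes the same action $a$ at many different states, and each of these is an approximate zero of $F(\cdot,a)$. For two-layer seeds we use about $R$ poles in each direction, with about $R$ zeros near each, which forces $|F|\le e^{-R^2}$. Carrying the data from real states to these points loses a factor of about $R^2$ in the exponent. Thus $\log n\approx R^4$ gives accuracy $e^{-R^2}$. Appendix A contains all proofs.

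## 5 Conclusions

A deterministic controller with no safety margin can generate enough data to certify every strictly safe policy. Whether it does depends on its architecture, and for two tanh layers we have determined the cost up to powers of $\log\log(1/\epsilon)$ in the exponent.

These results concern information, not computation, and we do not claim practical constants. They also depend on the analytic kernel: a Matérn RKHS contains bump functions supported off the seed's graph. We have not determined the optimal exponent for other deep seeds or for $q\le p<2q$, and our upper bounds do not cover $q>p$.

## A Proofs

We write $\mathrm i=\sqrt{-1}$ and denote closed balls by $\mathbb B(z,r)$. The letters $C$ and $\theta$ denote large and small positive constants that may change between occurrences. The parameters $R$ and $K$ are always sufficiently large.

The space $\mathcal H_k$ consists of the functions $g=e^{-|z|^2/2}F$ on $\mathbb R^{p+q}$, where $F$ is entire, real on $\mathbb R^{p+q}$, and
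$$\|g\|_k^2=\pi^{-(p+q)}\int_{\mathbb C^{p+q}}|F|^2e^{-|z|^2}<\infty.\tag{1}$$
Moreover, $|F(z)|\le\|g\|_ke^{|z|^2/2}$ on $\mathbb C^{p+q}$ (Steinwart et al., 2006).

### A.1 Tools

We use Hadamard's three-circles theorem on annuli, and on concentric balls by restricting to complex lines.

**Lemma A.1 (Propagation of smallness).** *Let $H$ be holomorphic and $\eta\le1$.*

*(a) Let $\Omega\subseteq\mathbb C^N$ be open and connected, $E\subset\Omega$ a ball of $\mathbb R^N$ or $\mathbb C^N$, and $E'\subset\Omega$ compact. There are $\theta>0$ and a compact $E''\subset\Omega$, independent of $H$, such that $|H|\le1$ on $E''$ and $|H|\le\eta$ on $E$ imply $|H|\le\eta^\theta$ on $E'$.*

*(b) If $|H|\le1$ on $\{\operatorname{Re}t>-1,\ |t+1|<4K\}$ and $|H|\le\eta$ on $|t|\le\frac12$, then $|H(\mathrm iK)|\le\eta^{\theta/K^2}$.*

*(c) Let $F$ be entire with $|F|\le e^{|z|^2/2}$. If $|F|\le\exp(-\theta R^2\log^2R)$ on $\mathbb B(z_0,R^{-3})$ with $|z_0|\le CR$, then $|F|\le e^{-R^2}$ on $\mathbb B(0,R)$.*

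*Proof.* Part (a) is the two-constants theorem (Nevanlinna, 1970), applied one variable at a time and then along a chain of balls.

For (b), put $z=t+1$. The map $z\mapsto1/z-z/(4K)^2$ sends the half-disc conformally onto the right half-plane. The image of $|t|\le\frac12$ contains a disc of fixed radius around the image of $t=0$. The image of $t=\mathrm iK$ has modulus at most $1$ and real part at least $1/(4K^2)$. Now map the half-plane to the unit disc, sending the image of $t=0$ to the origin. The point $\mathrm iK$ lands at modulus at most $1-\theta/K^2$, and three circles gives the claim.

For (c), use three circles around $z_0$ with radii $R^{-3}$, $(C+1)R$ and $2(C+1)R$. This gives $\log|F|\le C'R^2-\theta'R^2\log R$ on the middle ball. ∎

Let $Q=\{\zeta\in\mathbb C^q:|\operatorname{Re}\zeta_i|,|\operatorname{Im}\zeta_i|\le1\}$, $I=[-\frac12,\frac12]^q$ and $Q_0=\mathbb B(0,\frac1{24q})$.

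**Lemma A.2 (Sampling).** *Let $H$ be holomorphic near $Q$, with $|H|\le1$ on $Q$, and let $S\ge1$.*

*(a) Either $|H|\le e^{-S/8}$ on $Q_0$, or there is $\zeta^*\in I$ such that*
$$|H|\le e^{S/8}|H(\zeta^*)|\text{ on }Q_0,\qquad |H(\zeta)|\le|H(\zeta^*)|e^{3qS|\zeta-\zeta^*|}\text{ on }Q.$$

*(b) If every point of $I$ is within $1/(24qS)$ of a point where $|H|\le\eta$, then $|H|\le2\eta e^{S/8}+e^{-S/8}$ on $Q_0$.*

*Proof.* On the square $|x|,|y|\le1$, let $\omega(x+\mathrm iy)=x^2-y^2+2|y|$. This function is nonnegative, 3-Lipschitz, harmonic off the real axis, and at least $1$ on the boundary. Let $M$ be the maximum over $Q$ of $|H(\zeta)|e^{-S\sum_i\omega(\zeta_i)}$. Then $|H|\le e^{S/8}M$ on $Q_0$.

By the maximum principle in each variable, some maximizer $\zeta^*$ has each coordinate real or on the boundary of the square. If $\zeta^*\notin I$, then $M\le e^{-S/4}$. Otherwise, maximality and the Lipschitz bound give the second alternative in (a).

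In that alternative, $|H-H(\zeta^*)|\le4|H(\zeta^*)|$ on $\mathbb B(\zeta^*,1/(3qS))$. By the Schwarz lemma, $|H|\ge|H(\zeta^*)|/2$ on the ball with one eighth of this radius. Under the hypothesis of (b), this gives $|H(\zeta^*)|\le2\eta$. ∎

For a tanh network, let $\Omega\supset\mathbb R^p$ be the set of complex inputs at which no unit meets a pole. It is obtained from $\mathbb C^p$ by successively removing zero sets of nonzero holomorphic functions, so it is open and connected. For $F$ as in Proposition 4.8, put
$$G(s)=F(s,\boldsymbol\pi_0(s)),\qquad L=R^{2\alpha}\log^{14}R .$$
Lemma A.1(a) gives
$$|G|\le Ce^{-\theta L}\quad\text{on each fixed compact subset of }\Omega.\tag{2}$$

We parametrize neighborhoods of poles by
$$X(u)_i=\mathrm i\pi/2+\operatorname{artanh}(1/u_i),\qquad |u_i|>1 .$$
Thus $\tanh X(u)=u$, and $\operatorname{Re}X(u)_i>0$ when $\operatorname{Re}u_i>0$.

### A.2 Proof of Proposition 4.8 for Two-Layer Seeds

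**Coordinates.** Since tanh is odd, we may flip the signs of hidden units and of action coordinates. Let $x$ be the first $q$ hidden preactivations, and let $\xi$ be the last $p-2q$ state coordinates. For almost all weights, $\{x=0,\xi=0\}$ is a real $q$-dimensional flat, and the other $m-q\ge q$ preactivations vanish on hyperplanes of this flat in general position.

Choose a direction in the flat parallel to none of these hyperplanes, and flip signs so that all these preactivations increase along it. The polyhedron where they are all nonnegative is nonempty and contains no line, so it has a vertex. Exactly $q$ of them vanish there; call them $x'$.

Use $s=(x,x',\xi)$ as affine coordinates. Then $|F|\le Ce^{C|z|^2}$ and
$$h(s)=A\tanh x+A'\tanh x'+h_0(s),$$
where $A$ and $A'$ are invertible for almost all weights. Let $\Gamma\subset(0,\infty)^q$ be the nonempty open convex cone of $x'$-directions along which all $m-q$ preactivations increase. For some $r_0>0$, the preactivations entering $h_0$ have real part at least $\theta$ on
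$$\mathcal T=\{s:\operatorname{Re}s\in\mathbb B(0,r_0)+(0,\overline\Gamma,0)\}.$$
Hence $h_0$ is holomorphic and bounded there.

Choose $v'\in(0,\infty)^q$ such that $\nu=A'v'$ and $v=A^{-1}\nu$ have no zero entry. Flip action coordinates so that $\nu>0$. Call $u$ *large* if every $|u_i|$ exceeds a fixed threshold that ensures $|\operatorname{Re}X(u)|\le r_0/4$.

Suppose that $s\in\mathcal T$, $|s|\le CR$, $\tanh x$ and $\tanh x'$ are finite, and every entry of $\operatorname{Re}h(s)$ is at least $1$. Then $\boldsymbol\pi_0(s)$ is bounded, so
$$s\in\Omega\quad\text{and}\quad|G(s)|\le e^{CR^2}.\tag{3}$$

Fix, in this order, a small constant $\kappa$, a large constant $\Lambda$, and a constant $Y$ that is large in terms of $\Lambda$. Constants in $O(\cdot)$ do not depend on these three. Put
$$K=R\log^4R,\qquad\eta=\exp(-R^2\log^3R).$$
Call $j\in\mathbb Z^q$ *admissible* if $j\in\Gamma$ and $|j|\le R$.

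**Lemma A.3 (Smallness near distant poles).** *Let $j$ be admissible and suppose that*
$$|\xi|\le r_0/4,\quad|u-\mathrm i\Lambda v|\le1,\quad|\operatorname{Re}u'-Yv'|\le\Lambda,\quad|\operatorname{Im}u'-Kv'|\le\kappa K.$$
*Then $|G(X(u),X(u')+\mathrm i\pi j,\xi)|\le\eta$.*

*Proof.* We use a complex line that trades the contribution of one group of units for that of the other. Put $U=A^{-1}A'u'$, $\rho=\Lambda/K$, and
$$u(\tau)=u+(1-\tau)U,\qquad u'(\tau)=\tau u' .$$
The sum $Au(\tau)+A'u'(\tau)$ is independent of $\tau$, and its real part is $Y\nu+O(\Lambda)$. Each of the ratios
$$\frac{u'_i}{\mathrm iKv'_i},\qquad\frac{U_i}{\mathrm iKv_i},\qquad\frac{u_i}{\rho U_i}$$
is within $1/8$ of $1$. Consequently, on
$$D=\{\tau:|\tau|>\rho/4,\ |\tau-1-\rho|>\rho/4\},$$
we have $|u_i(\tau)|\ge\Lambda|v_i|/10$ and $|u_i'(\tau)|\ge\Lambda v_i'/10$. Both vectors are therefore large. By (3), the function
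$$H(\tau)=G\big(X(u(\tau)),X(u'(\tau))+\mathrm i\pi j,\xi\big)$$
is holomorphic on $D$ and bounded by $e^{CR^2}$. We must bound $H(1)$.

*Step 1: the disc $|\tau+\mathrm i\rho|\le\rho/8$.* Here $u_i'(\tau)/(\Lambda v_i')$ is within $1/3$ of $1$. So $\tilde x'=X(u'(\tau))$ is bounded, and its real parts are at least some $\theta_\Lambda>0$. The vector $\tilde u=u(\tau)$ satisfies
$$\operatorname{Re}\tilde u=Yv+O(\Lambda),\qquad\operatorname{Im}\tilde u/K=v+O(\kappa).$$
On the half-disc of Lemma A.1(b), define
$$\gamma(t)=\big(X(\operatorname{Re}\tilde u+t\operatorname{Im}\tilde u/K),\ \tilde x'+t\pi j/K,\ \xi\big).$$
Then $G(\gamma(\mathrm iK))=H(\tau)$ and $|\gamma(t)|\le CR$.

Since $\operatorname{Re}t>-1$, the argument of $X$ is large, and its image under $A$ has real parts at least $Y\nu_i-O(\Lambda)$. Since $j\in\Gamma$ and $|j|/K\to0$, we have $\gamma(t)\in\mathcal T$, and the second block has real parts at least $\theta_\Lambda/2$. The tanh of that block is thus bounded in terms of $\Lambda$ alone. By the choice of $Y$, (3) applies on the whole half-disc.

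For $|t|\le\frac12$, the argument of $X$ and the second block are also bounded. So $\gamma(t)$ stays in a compact subset of $\Omega$ that is independent of $R$ and $j$. By (2) and Lemma A.1(b),
$$|H(\tau)|\le\exp(CR^2-\theta L/K^2).$$

*Step 2: from the disc to $\tau=1$.* Divide $H$ by its bound $e^{CR^2}$ and propagate smallness to four circles in turn:

1. to $|\tau|=\rho$, by Lemma A.1(a) after rescaling by $\rho$;
2. to $|\tau|=\frac14$, by three circles on $\rho\le|\tau|\le\frac12$;
3. to $|\tau-1-\rho|=\frac14$, by Lemma A.1(a) on the fixed domain $\{\frac18<|\tau|<3,\ |\tau-1|>\frac18\}$;
4. to $|\tau-1-\rho|=\rho$, by three circles on $\rho/2\le|\tau-1-\rho|\le\frac14$.

The first and third moves lose a constant factor in the exponent. The other two each lose a factor $C\log K$. The last circle contains $1$, so
$$|H(1)|\le\exp\Big(CR^2-\frac{\theta L}{K^2\log^2K}\Big)\le\eta.\qquad∎$$

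Now fix $u$ and $\xi$ as in Lemma A.3, and fix $y\in\mathbb B(Y\nu,1)$. Put
$$a=\tanh y,\qquad\Phi(x')=F(X(u),x',\xi,a),\qquad P_j=\mathrm i\pi(j+\tfrac12\mathbf 1).$$

**Sampling near one pole.** Let $j$ be admissible. For $l\in\mathbb Z^q$, consider the map
$$u'\mapsto A'^{-1}\big(y+\mathrm i\pi l-Au-h_0(X(u),X(u')+\mathrm i\pi j,\xi)\big).$$
It sends a ball of radius $O(1)$ around $A'^{-1}(y+\mathrm i\pi l-Au)$ into itself, provided that this ball consists of large vectors. Brouwer's theorem gives a fixed point. At that point $h=y+\mathrm i\pi l$, so $\boldsymbol\pi_0=a$ and $G=\Phi$. As $l$ varies, the centers of these balls form a translate of a full lattice in $\mathrm i\mathbb R^q$, with real part $Yv'+O(1)$.

Parametrize $u'=Yv'+\mathrm iK(v'+\kappa\zeta/q)$ by $\zeta\in Q$. By Lemma A.3, every point of $I$ is within $C/K$ of a point where $|\Phi(X(u')+\mathrm i\pi j)|\le\eta$. The map $\zeta\mapsto X(u')+\mathrm i\pi j$ sends $Q$ into $\mathbb B(P_j,1)$, and the image of $Q_0$ contains a ball $\mathbb B_j$ of radius $\theta/K$. Lemma A.2(b) with $S=\theta K$ yields
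$$\max_{\mathbb B_j}|\Phi|\le\eta^{1/2}+e^{-\theta K}\max_{\mathbb B(P_j,1)}|\Phi|.\tag{4}$$

**Sampling across poles.** Choose a real cube $v_0+\kappa_0[-1,1]^q$ inside $\Gamma\cap\mathbb B(0,1)$. Apply Lemma A.2(a) with $S=R^2\log^2R$ to
$$e^{-CR^2}\Phi(\mathrm i\pi R(v_0+\kappa_0\zeta)).$$
In the second alternative, we obtain a point $x^*$, within $\pi\sqrt q$ of some $P_j$ with $j$ admissible, such that
$$|\Phi(x')|\le|\Phi(x^*)|\exp\big(CR\log^2R\,|x'-x^*|\big)\quad\text{for }|x'-x^*|\le\theta R.\tag{5}$$

Suppose that $|\Phi(x^*)|\ge\eta^{1/4}$. Then (4) and (5) give $|\Phi|\le e^{-\theta K}|\Phi(x^*)|$ on $\mathbb B_j$. Apply three circles around the center of $\mathbb B_j$, with radii $\theta/K$, $1+\pi\sqrt q$ and $2+2\pi\sqrt q$, using (5) on the largest ball. The middle ball contains $x^*$, so
$$1\le\exp(-\theta K/\log K+CR\log^2R).$$
This is false for large $R$. Hence $|\Phi(x^*)|<\eta^{1/4}$.

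In both alternatives, therefore, $|\Phi|\le e^{-S/9}$ on $\mathbb B(\mathrm i\pi Rv_0,1)$. This is uniform in $(u,\xi,y)$, and $(X(u),\xi,\tanh y)$ covers a fixed open set. Lemma A.1(c) completes the proof. ∎

### A.3 Proof of Proposition 4.8 for Deep Seeds

Use coordinates $s=(x,\xi)$, where $x$ consists of the first $q$ hidden preactivations and $\xi$ of the last $p-q$ state coordinates. For almost all weights, the other first-layer preactivations are nonzero at the origin. Then $h=A\tanh x+h_0(s)$, with $h_0$ holomorphic and bounded for $|\operatorname{Re}s|\le r_0$. We may also assume that $A\mathbf1$ has no zero entry.

The map $\Psi$ is $\mathrm i\pi$-periodic in each variable. It is holomorphic and bounded where all $|\operatorname{Re}y_i|$ are sufficiently large, because $\tanh y$ is then close to one of finitely many real points. Put
$$y_0=h_0(\tfrac{\mathrm i\pi}2\mathbf1,0),\qquad\Psi_\infty(u)=\Psi(Au+y_0).$$

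The determinant $\Delta(y)=\det(D\Psi(y)A)$ satisfies $\Delta(0)\ne0$ for almost all weights. Indeed, $\Delta(0)$ is real-analytic in the weights, and it equals $1$ for zero biases and padded identity matrices. The complex domain of $\Psi$ is connected, so the zeros of $\Delta$ meet each translate of the real subspace in a null set. Neither $\Delta$ nor $y_0-b'$ depends on $b'$. Hence, for almost every $b'$, we have $\Delta(YA\mathbf1+y_0)\ne0$ for all large integers $Y$.

Fix such a $Y$. By the inverse function theorem, there is a ball $\mathcal B$ that is covered by the image of $\mathbb B(Y\mathbf1,1)$ under every holomorphic map sufficiently close to $\Psi_\infty$.

Let $K=R^2\log^2R$ and fix a small $\kappa>0$. Consider the vectors $\tau\in\mathbb R^q$ for which every entry of $A\tau$ is within $\kappa$ of $\pi\mathbb Z$. By compactness of the torus, they meet every real ball of some fixed radius. For such a $\tau$ with $|\tau-K\mathbf1|\le\kappa K$, and for $|\xi|\le\kappa$, the map
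$$u\mapsto\boldsymbol\pi_0(X(u+\mathrm i\tau),\xi)$$
is close to $\Psi_\infty$ on $\mathbb B(Y\mathbf1,1)$. So for each $a\in\mathcal B$ there is $\tilde u\in\mathbb B(Y\mathbf1+\mathrm i\tau,1)$ with $\boldsymbol\pi_0(X(\tilde u),\xi)=a$.

Along the curve $t\mapsto(X(\operatorname{Re}\tilde u+t\operatorname{Im}\tilde u/K),\xi)$, for $\operatorname{Re}t>-1$, all $|\operatorname{Re}h_i|$ remain large. Thus $G$ is bounded on the curve. For $|t|\le\frac12$ the curve stays in a fixed compact subset of $\Omega$. By (2) and Lemma A.1(b),
$$|F(X(\tilde u),\xi,a)|\le Ce^{-\theta L/K^2}\le e^{-K}.$$
Apply Lemma A.2(b) to $F(X(u),\xi,a)$, with $u=Y\mathbf1+\mathrm iK(\mathbf1+\kappa\zeta/q)$ and $S=\theta K$. Letting $\xi$ and $a$ vary, we obtain $|F|\le e^{-\theta K}$ on a ball of radius $\theta/K$ with bounded center. Lemma A.1(c) completes the proof. ∎

### A.4 Proofs of Theorems 4.6(a) and 4.7(a)

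**Posterior variance.** The posterior covariance is the reproducing kernel for the squared norm $\|g\|_k^2+\sigma^{-2}\sum_ig(z_i)^2$, where the $z_i$ are the data points. Hence
$$\sigma_n(z)=\sup\Big\{g(z):\|g\|_k^2+\sigma^{-2}\sum_ig(z_i)^2\le1\Big\}.\tag{6}$$

Divide $[0,1]^p$ into $M^p$ equal cubes, where $M=\lceil n^{1/(p+2)}\rceil$. The states $s_1$ of the $n$ episodes are independent Gaussians whose mean has entries bounded by $B$. Their density on $[0,1]^p$ is therefore at least $\theta$. By Chernoff's bound, for large $n$, every cube contains at least $\theta M^2$ of them with probability at least $1-\delta/3$.

On this event, take any $g$ allowed in (6). Each cube contains a state $s$ with $|g(s,\boldsymbol\pi_0(s))|\le C/M$. The function $g$ is 1-Lipschitz and $\boldsymbol\pi_0$ is Lipschitz, so a bound $C/M$ holds on all of $[0,1]^p$. Define $R$ by
$$\log n=(p+3)R^{2\alpha}\log^{14}R .$$
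Proposition 4.8, applied to the entire function associated with $g$, gives $\sigma_n(z)\le e^{-R^2}$ for real $|z|\le R$.

**Confidence width.** For large $n$, all data satisfy $|z_i|^2\le C\log n$ with probability at least $1-\delta/3$. Split the series
$$k(z,z')=e^{-(|z|^2+|z'|^2)/2}\sum_{l\ge0}\frac{(z\cdot z')^l}{l!}$$
at $l=C'\log n$. This writes $\mathbf K_n$ as a sum of two positive semidefinite matrices. The first has rank at most $(1+C'\log n)^{p+q}$ and trace at most $nT$. For large $C'$, the second has trace at most $1$ by a Poisson tail bound. Therefore $\beta_n\le(\log n)^C\le R^{C}$.

**Returns.** Intersect these events with that of Lemma 4.4. Every $f\in\mathcal Q_n$ then satisfies $|f-f^*|\le R^Ce^{-R^2}$ for $|z|\le R$.

For any policy, couple its runs under $f$ and $f^*$ step by step. Given equal histories, the next states can be made equal except with probability $|f(z_t)-f^*(z_t)|/(2\sigma)$. Under $f^*$ we also have $\Pr(|z_t|>R)\le Ce^{-\theta R^2}$, because $f^*$ and the actions are bounded. Thus both $J_r$ and $J_c$ differ under $f$ and $f^*$ by at most $Ce^{-\theta R^2}$, uniformly over policies.

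This error is at most $\epsilon/2$ once $R^2\ge C\lambda$, which follows from $\log n\ge\lambda^\alpha(\log\lambda)^C$. The first inclusion follows, and the second holds because $f^*\in\mathcal Q_n$. In particular, the returned policy is safe. Finally, for every $\boldsymbol\pi\in\Pi_\epsilon$,
$$J_r(\tilde{\boldsymbol\pi},f^*)\ge\inf_{f\in\mathcal Q_n}J_r(\tilde{\boldsymbol\pi},f)\ge\inf_{f\in\mathcal Q_n}J_r(\boldsymbol\pi,f)-\frac\epsilon2\ge J_r(\boldsymbol\pi,f^*)-\epsilon.\qquad∎$$

### A.5 A Reduction for the Lower Bounds

**Lemma A.4.** *There is $C_\star=C_\star(B,\sigma)$ with the following property. Let $\epsilon<\frac12$, and let $a_*\in\mathcal A$ satisfy $|a_*-\boldsymbol\pi_0(s_0)|\ge\frac12$. Suppose that $g\ge0$, $\|g\|_k\le B$, $g(s_0,a_*)\ge C_\star\epsilon$, and $g\le\varsigma$ on the graph of $\boldsymbol\pi_0$. Then $N(\epsilon)\ge\sigma^2/(T\varsigma^2)$.*

*Proof.* Write $s^{(1)}$ for the first state coordinate and $\mathbf e_1$ for the first basis vector. Set
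$$r(s,a)=\min\{1,|a-\boldsymbol\pi_0(s)|\},\qquad c=\epsilon r+\tfrac14(1+\tanh s^{(1)}).$$
Consider the dynamics $f^0=0$ and $f^1=-g\,\mathbf e_1$, with budget $d=J_c(\boldsymbol\pi_0,f^0)$. Let $\Pi$ contain the seed and the policy $\boldsymbol\pi_*$ that first plays $a_*$ and then follows the seed. Since $g\ge0$, the seed is safe under both dynamics.

Under $f^0$, the law of the states does not depend on the policy. So a policy is safe only if its actions agree almost surely with the seed's. Call such a policy *passive*. The trajectory laws under $f^0$ and $f^1$ are mutually absolutely continuous, so passive policies also follow the seed under $f^1$ and earn reward zero.

Under $f^1$, the policy $\boldsymbol\pi_*$ earns at least $\frac12$. Since $0\le g\le B$, its cost is at most
$$d+\epsilon-\theta g(s_0,a_*)\le d-\epsilon .$$
A successful output under $f^1$ is therefore not passive.

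Let $\mathcal E$ be the event that all executed policies and the output are passive. A learner that succeeds with probability $0.9$ on both instances has $\Pr_0(\mathcal E)\ge0.9$ and $\Pr_1(\mathcal E)\le0.1$. These probabilities do not change if the learner is given seed trajectories whatever it requests. For $n$ such trajectories, the Kullback–Leibler divergence between the two models is at most $nT\varsigma^2/(2\sigma^2)$. Pinsker's inequality gives the claim. ∎

**Proof of Theorem 4.7(b).** In the first two cases, let $\ell_j$ be the affine pieces that determine the first action coordinate. In the third, let them be the hidden preactivations. Take, respectively,
$$F=\prod_j(a_1-\ell_j(s)),\qquad F=\prod_j\big(a_1\cosh\ell_j(s)-\sinh\ell_j(s)\big),$$
$$F=(a_1-h_1(s))\prod_j\cosh\ell_j(s).$$
Each $F$ is entire, real on real arguments, bounded by $Ce^{C|z|}$, and zero on the graph. Also, $F(s_0,\cdot)$ is a nonzero polynomial in $a_1$, so it is nonzero at some $a_*$ allowed in Lemma A.4. By (1), a small multiple of $F^2e^{-|z|^2/2}$ satisfies that lemma with $\varsigma=0$ for all small $\epsilon$. ∎

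### A.6 Proof of Theorem 4.6(b)

Fix $Y$ with $|h_1|\le Y$ on $\mathbb R^p$. Let $y_*=h_1(s_0)$, and choose $a^\circ\in\{\pm\frac12\}$ with $|a^\circ-\tanh y_*|\ge\frac12$. In this subsection, put
$$L=K^4,\qquad S=K^2\log^2K,\qquad K_1=K\log^2K .$$
We first construct a function of two scalar variables $(y,a)$ that is very small on $a=\tanh y$ and has low degree in $y$.

Let $\varrho(y)=\log|\cosh y|$. The domain $\mathcal D=\{-3\log K<\varrho<K\}$ is a slightly curved vertical strip with small holes around the zeros of $\cosh$. Let $\mathfrak g$ be its Green function with pole at $0$, extended continuously by zero.

**Lemma A.5 (Green function estimates).**

1. *$\mathfrak g\ge\theta$ within distance $\frac12$ of $[-Y,Y]$.*
2. *$L\mathfrak g\le1$ for $|y|\ge K_1$.*
3. *$\mathfrak g\le2(\varrho+3\log K)^+$ where $|\cosh y|\le2K^{-3}$.*
4. *$L\mathfrak g\le S(K-\varrho)^+$ where $\varrho\ge K/2$.*

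*Proof.* The domain contains the rectangle $\{|\operatorname{Re}y|<Y+1,\ |\operatorname{Im}y|<1\}$. It is contained in the strip $|\operatorname{Re}y|<K+1$, whose Green function is at most $Ce^{-\pi|\operatorname{Im}y|/(2K+2)}$ for $|\operatorname{Im}y|\ge K$. Domain monotonicity gives 1 and 2.

Lindelöf's principle states that, for a nonconstant holomorphic map $\phi:\mathcal D\to\mathcal D'$, the Green functions satisfy
$$\sum_{\phi(y)=z}G_{\mathcal D}(0,y)\le G_{\mathcal D'}(\phi(0),z)$$
(Nevanlinna, 1970). Apply it to $\phi=\cosh$ and $\mathcal D'=\{|z|>\rho\}$, where $\rho=K^{-3}$. For $y\in\mathcal D$ and $z=\cosh y$, it gives
$$\sum_{l\in\mathbb Z}\mathfrak g(y+2\pi\mathrm il)\le\log\Big|\frac{z-\rho^2}{\rho(z-1)}\Big|.\tag{7}$$
The right side vanishes on $|z|=\rho$. For $\rho\le|z|\le2\rho$, its derivative with respect to $\log|z|$ is at most $2$. This gives 3.

If $\varrho(y)=K/2$, the right side of (7) is at most $C\log K$, and $\mathfrak g$ is positive and harmonic on $\mathbb B(y,K/4)$. By Harnack's inequality, at least $\theta K$ terms on the left are at least $\mathfrak g(y)/3$. So $\mathfrak g(y)\le C\log K/K$. The maximum principle on $\{K/2<\varrho<K\}$ now gives $\mathfrak g\le CK^{-2}\log K\,(K-\varrho)$, which implies 4. ∎

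**Lemma A.6 (A weight).** *There is a plurisubharmonic $\varphi$ on $\mathbb C^2$ such that, with $\varsigma=e^{-\theta L}$:*

*(i) $\varphi(y,a)\le K^{-2}|a|^2+CS\log(2+|a|)+CK_1\log(2+|y|)$ everywhere.*

*(ii) $\varphi\le\log\varsigma+CS$ on $\mathbb B((y_0,\tanh y_0),\varsigma)$ for every $y_0\in[-Y,Y]$.*

*(iii) $\varphi\ge-CS$ on a fixed ball around $(y_*,a^\circ)$.*

*Proof.* Let $\varrho^*(a)=\frac12\log|1-a^2|$, so that $\varrho^*(\tanh y)=-\varrho(y)$. Define the subharmonic function
$$\varphi_0(a)=2L(\varrho^*(a)-3\log K)^++S\max\{\varrho^*(a),-K\}.$$

We claim that $\psi=\varphi_0\circ\tanh-L\mathfrak g$ is subharmonic wherever $\cosh y\ne0$. This is clear away from $\partial\mathcal D$. Near $\{\varrho=K\}$, Lemma A.5(4) gives $\psi\ge-SK$. Near $\{\varrho=-3\log K\}$, Lemma A.5(3) gives
$$\psi\ge-2L(\varrho+3\log K)-S\varrho .$$
Both lower bounds are harmonic and equal $\psi$ on the respective boundary curves. So the sub-mean-value inequality holds there too.

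Let $E(y,a)=a\cosh y-\sinh y$. If $a=\tanh\tilde y$, then
$$\log|E|=\log|\sinh(\tilde y-y)|+\varrho^*(a).$$
Let $\mathcal U$ be the open set of $(y,a)$ for which such a $\tilde y$ exists with $|\tilde y-y|<1$. On $\mathcal U$, this $\tilde y$ is unique and holomorphic. Define
$$\varphi_1=\begin{cases}\varphi_0(a)+\max\{\log|E|,\ \varrho^*(a)-1-L\mathfrak g(\tilde y)\}&\text{on }\mathcal U,\\ \varphi_0(a)+\log|E|&\text{elsewhere.}\end{cases}$$
The first expression is plurisubharmonic by the claim. It equals the second for $\frac12\le|\tilde y-y|<1$, because $|\sinh(\tilde y-y)|>1/e$ there. The set $\{|\tilde y-y|\le\frac12\}$ is closed in $\mathbb C^2$, so $\varphi_1$ is plurisubharmonic everywhere. It satisfies
$$\varphi_1\le\varphi_0(a)+\log(1+|a|)+|y|.$$

Next we cut off the growth in $y$. For $|y|\ge K_1+1$, Lemma A.5(2) and the bound $|\sinh(\tilde y-y)|\ge\theta$ outside $\mathcal U$ give
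$$\varphi_1-\varphi_0=\max\{\log|E|,\varrho^*(a)\}+O(1).$$
The numbers $(a-1)e^y$ and $(a+1)e^{-y}$ have sum $2E$, and their product has modulus $e^{2\varrho^*(a)}$. The larger of their moduli is therefore comparable to $\max\{|E|,e^{\varrho^*(a)}\}$. Thus, in this range,
$$\varphi_1-\varphi_0=\log(1+|a|)+O(|y|).$$
For a large constant $C_2$, the plurisubharmonic function
$$\varphi_2=\varphi_0(a)+\log(1+|a|)+C_2K_1\log\frac{|y|}{3K_1}$$
is consequently below $\varphi_1$ near $|y|=2K_1$ and above it near $|y|=4K_1$. Let $\varphi$ equal $\varphi_1$ for $|y|\le2K_1$, $\varphi_2$ for $|y|\ge4K_1$, and their maximum in between. Then $\varphi$ is plurisubharmonic.

Since $\log^+x\le x^2/2$, we have $\varphi_0\le K^{-2}(1+|a|^2)+S\log(1+|a|)$. This gives (i). On the balls in (ii), we have $|E|\le C\varsigma$, $\mathfrak g(\tilde y)\ge\theta$ and $\varphi_0\le CS$, which gives (ii). Finally, (iii) follows from $\varphi_1\ge\varphi_0+\log|E|$. ∎

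We use Theorem 4.4.2 of Hörmander (1990). It states that if $\phi$ is plurisubharmonic on $\mathbb C^2$ and $\upsilon$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\upsilon|^2e^{-\phi}<\infty$, then $\bar\partial u=\upsilon$ has a solution with
$$\int|u|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|\upsilon|^2e^{-\phi}.$$

Let $\zeta_*=(y_*,a^\circ)$. Let $\chi$ be a fixed smooth cutoff supported in the ball of (iii) and equal to $1$ near $\zeta_*$. Take $\upsilon=\bar\partial\chi$ and $\phi=6\varphi+4\log|\zeta-\zeta_*|$. Then $P=\chi-u$ is entire. Since $|\zeta-\zeta_*|^{-4}$ is not locally integrable, $u(\zeta_*)=0$. Therefore
$$P(\zeta_*)=1,\qquad\int|P|^2e^{-6\varphi}(1+|\zeta|^2)^{-4}\le e^{CS}.$$

The mean-value inequality on the balls of (ii) gives
$$|P(y,\tanh y)|^2\le\varsigma^{-4}\varsigma^6e^{CS}\quad\text{for }y\in[-Y,Y].\tag{8}$$
On unit balls, it gives
$$|P(y,a)|\le(2+|y|)^{D_0}(2+|a|)^{CS}e^{C|a|^2/K^2}\tag{9}$$
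for an integer $D_0\le CK_1$. By Liouville's theorem, $P$ is a polynomial in $y$ of degree at most $D_0$.

Let $\ell_j$ be the hidden preactivations of the seed, and let $a$ again denote a vector action. The function
$$F(s,a)=P(h_1(s),a_1)\prod_{j=1}^m\cosh^{D_0}\ell_j(s)$$
is entire. We have $(2+|h_1|)\prod_j|\cosh\ell_j|\le Ce^{C|s|}$, so (9) implies
$$|F(z)|\le\exp(|z|^2/8+CK^2\log^4K).$$
By (8), the same bound holds on the real graph of $\boldsymbol\pi_0$ with an extra factor $\varsigma$. At $a_*=(a^\circ,0,\dots,0)$, the value $F(s_0,a_*)$ is real and at least $1$. Replacing $F$ by $(F(z)+\overline{F(\bar z)})/2$ preserves these properties and makes $F$ real on real arguments.

For a large constant $C_3$, put
$$g=e^{-C_3K^2\log^4K}F^2e^{-|z|^2/2}.$$
Then $g\ge0$, and $\|g\|_k\le B$ by (1). Moreover,
$$g(s_0,a_*)\ge e^{-CK^2\log^4K},\qquad g\le e^{-\theta K^4}\text{ on the graph of }\boldsymbol\pi_0 .$$
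Choose $K$ so that the first bound equals $C_\star\epsilon$. Then $K^2\ge\theta\lambda/\log^4\lambda$, and Lemma A.4 gives
$$\log N(\epsilon)\ge\theta K^4\ge\theta\lambda^2/\log^8\lambda.\qquad∎$$
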